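# Stochastic convex optimization with δ-subgradients in small dimension takes Θ(n) minibatch iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a bounded convex function on a convex body in $\mathbb R^n$, given noisy $\delta$-subgradients. The function need not be Lipschitz. Cutting-plane methods with minibatches reach accuracy $\delta+\varepsilon$ with $\widetilde O(\varepsilon^{-2})$ oracle calls, and their number of iterations grows like $\ln(1/\varepsilon)$. We show that, for fixed $n$ and $\delta\le\varepsilon$, the same order of calls can be arranged in at most $37n$ iterations, however small $\varepsilon$ is. The method also tolerates an inexactness proportional to the current error. Conversely, for $\delta=\varepsilon$, every method with $n-1$ iterations needs polynomially more than $\varepsilon^{-2}$ calls. Without noise, $\lceil n/2\rceil+1$ iterations suffice. So the optimal number of iterations is $\Theta(n)$, and minibatches do not make the stochastic problem as parallel as the deterministic one.

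**Keywords:** stochastic optimization, convex optimization, inexact subgradient, minibatching, parallel complexity.

## Introduction

Risk minimization and many other applications lead to minimizing a convex expectation $f(x)=\mathbb E_\xi f(x,\xi)$. Stochastic gradient descent reaches accuracy $\varepsilon$ on Lipschitz problems with $O(\varepsilon^{-2})$ oracle calls. This order is optimal [Nemirovski, Yudin, 1983], but the calls are sequential. With many processors, the relevant cost is the number of *iterations*, that is, batches of calls made simultaneously.

For small dimension $n$, [Gladin, Zaynullina, 2020] proposed the ellipsoid method with minibatches. The average of $\widetilde O(\varepsilon^{-2})$ stochastic subgradients is a $\delta$-subgradient with $\delta\sim\varepsilon$, and the ellipsoid method does not accumulate this error. This gives $O(n^2\ln(1/\varepsilon))$ iterations for any bounded convex function. Vaidya's method makes the dependence on $n$ nearly linear [Gladin et al., 2022]. The method of [Obozov, Gasnikov, 2026] attains the optimal sequential count for Lipschitz functions, also with inexact cuts and minibatches. Smaller batches suffice when the noise is isotropic [Marsden et al., 2025]. All these methods spend each batch at one point, so they cannot avoid the factor $\ln(1/\varepsilon)$.

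A batch can also be spread over many points. For Lipschitz functions and unbiased subgradients this gives $\widetilde O(n^{1/3}\varepsilon^{-2/3})$ iterations [Carmon et al., 2023; Jambulapati et al., 2024], which is useful in high dimension. For fixed $n$, the closest work is [Duchi et al., 2018]. It treats unbiased zeroth- and first-order oracles with batches of size $N$, and its rates nearly reach the sequential ones after $O(n\ln\ln N)$ iterations.

This article determines the optimal number of iterations, up to an absolute constant, for an oracle that is both noisy and inexact. Such an oracle appears whenever a stochastic subgradient requires the approximate solution of an inner problem, as in two-stage programming, min-max problems and Lagrangian relaxation. Its mean need not be a gradient field, or even monotone.

## Problem statement and results

Consider the problem
$$f_*=\min_{x\in Q}f(x).$$
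Here $Q\subset\mathbb R^n$ is a known compact convex set with nonempty interior and diameter $D$. The function $f$ is convex and continuous, and $|f(x)-f(y)|\le B$ on $Q$. We write $|\cdot|$ for the Euclidean norm and $x_*$ for a minimizer.

A call at $x\in Q$ returns a random vector $g(x,\xi)$ with mean $g(x)$, using fresh randomness. We assume that for some $\mu\in(0,1]$ and all $x,y\in Q$,
$$\mathbb E|g(x,\xi)-g(x)|^2\le\sigma^2,\qquad \langle g(x),x-y\rangle\ge\mu\,(f(x)-f_*)-(f(y)-f_*)-\delta.\tag{1}$$
For $\mu=1$, the second condition says that $g(x)$ is a $\delta$-subgradient. For $\mu<1$, it allows the larger inexactness $\delta+(1-\mu)(f(x)-f_*)$. Function values are not available. In one iteration a method chooses finitely many query points, possibly with repetitions, and then receives all the answers.

Let $\delta\le\varepsilon<B$ and $\gamma\ge1/2$, and let $N\ge3$ satisfy
$$N\ge\frac{\sigma^2D^2}{\varepsilon^2},\qquad N^\gamma\ge\frac B\varepsilon.\tag{2}$$
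We prove that a point with error at most $(\delta+\varepsilon)/\mu$ can be found, with probability $1-\beta$, in
$$R\le(\gamma+36)\,n$$
iterations with $\widetilde O(N)$ calls in total (Theorem 1). Every method with this guarantee needs
$$R\ge\max\{\gamma,1\}\,n$$
iterations (Theorems 2 and 3). If $B,\sigma,D$ are fixed, one can take $\gamma=1/2$ and $N=O(\varepsilon^{-2})$. The optimal number of iterations then lies between $n$ and $37n$. We do not determine the exact constant.

Throughout, $C$ denotes constants depending only on $n,\mu,\gamma$, and $\widetilde O(N)$ means $CN(\ln N)^C\ln(2/\beta)$. These constants are large, and only oracle calls are counted. The results describe the complexity of the problem and are not meant as a practical algorithm.

The idea of the method is as follows. In a direction where a sublevel set is thin, $f$ is steep, so a rough gradient estimate is enough to minimize along it. We can therefore afford to do this on many parallel fibres at once. Each fibre is then replaced by a bounded number of its points, which leaves larger minibatches for the remaining directions. Several such eliminations, aimed at different accuracies, run in a pipeline.

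## Proof of convergence

For $0\le t\le t_{\max}:=\ln(B/\varepsilon)$ put
$$K_t=\{x\in Q:\ f(x)-f_*\le\varepsilon e^t\},\qquad a_j(t)=\ln\frac{D}{r_j(K_t)},$$
where $r_j(K)$ is the largest radius of a $j$-dimensional Euclidean ball contained in $K$. Then $0\le a_1\le\dots\le a_n$. For $t\le s$ we have $x_*+e^{t-s}(K_s-x_*)\subset K_t\subset K_s$, so
$$0\le a_j(t)-a_j(s)\le s-t.\tag{3}$$

By John's theorem, a convex body lies in the $n$-fold dilate of its inscribed ellipsoid of maximal volume. A *localizer of level $s$* is a compact convex set $Z$ with $K_s\subset Z\subset Q$ that lies in the $3n$-fold dilate of the John ellipsoid of $K_s$. In particular, $Q$ is a localizer of level $t_{\max}$.

We first describe a *task*, which produces a localizer of a given target level $t$. It uses a small amount of advice about $f$. The proof of Theorem 1 removes the advice by trying all its values in parallel.

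Put $\lambda=\varepsilon e^t$, and write the John ellipsoid of $K_t$ as $J=\{c+Az:|z|\le1\}$. By Cholesky factorization with diagonal pivoting, after a permutation of coordinates we can take $A$ lower triangular with
$$A_{11}\ge\dots\ge A_{nn}>0,\qquad |A_{ij}|\le A_{jj}.$$
The matrix $A\operatorname{diag}(A_{jj})^{-1}$ and its inverse have norm at most $C$. Hence $A_{jj}$, the $j$-th largest semi-axis of $J$, and $r_j(K_t)$ agree within a factor $C$.

The task is advised of the permutation and of the powers of two $d_j\in(A_{jj}/2,A_{jj}]$. It does not know $c$ or $A$. Set
$$\Lambda=\frac{2n}\mu,\qquad\kappa=\frac1{16n^3\Lambda},\qquad h_j=\kappa d_j,\qquad\tau_j=\kappa(3n)^{j-n}\frac\lambda{d_j}.$$
Note that $\tau_{j+1}\ge3n\tau_j$. The number $\rho=\varepsilon r_n(Q)/(nB)$ is a known lower bound for the semi-axes of $J$. Put $T=\max\{\lambda D/\rho^2,\ 11n\tau_n\}$. In the analysis we use the norms $\|v\|=|A^{-1}v|$ and $\|g\|_*=|A^\top g|$.

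**Definition 1.** A *cut* is a pair $(p,g)$ of one of two kinds.

- A *real* cut has $p\in Q$ and $g=g(p)$.
- A *virtual* cut has $p\notin Z$, where $Z$ is a known compact convex set with $K_t\subset Z\subset Q$. Its vector is $g=T(p-p')/|p-p'|$, where $p'$ is the projection of $p$ onto $Z$.

The *margin* of a cut is $m=\langle g,p-c\rangle+3\lambda$.

Virtual cuts are known exactly and cost no oracle calls.

**Lemma 1.** *Every cut satisfies*
$$\|g\|_*\le m,\qquad 1+\|p-c\|\le\Lambda m/\lambda.$$
*A virtual cut also satisfies $m\ge T\operatorname{dist}(p,Q)$.*

*Proof.* For a real cut put $\Delta=f(p)-f_*$. Apply (1) at the point $y\in J$ that maximizes $\langle g,y\rangle$. Since $\delta\le\lambda$, we get $m\ge\|g\|_*+\mu\Delta+\lambda$.

All points of $K_t$ satisfy $\|x-c\|\le n$. If $\Delta>\lambda$, then $x_*+(\lambda/\Delta)(p-x_*)\in K_t$. So in every case $\|p-c\|\le n+2n\Delta/\lambda$, which gives the second inequality.

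For a virtual cut, $\langle g,p-y\rangle\ge T\operatorname{dist}(p,Z)$ for all $y\in J$. Hence
$$m-3\lambda\ge\|g\|_*+T\operatorname{dist}(p,Z)\ge T\big(\rho+\operatorname{dist}(p,Z)\big)\ge\frac{T\rho}D|p-c|\ge\lambda\|p-c\|.\qquad\square$$

The task works on the lattice $h_1\mathbb Z\times\dots\times h_n\mathbb Z$. A *$j$-fibre* is an affine subspace obtained by fixing lattice values of $x_1,\dots,x_{j-1}$. Thus the only $1$-fibre is $\mathbb R^n$, and the $(n+1)$-fibres are the lattice points.

In the coordinates $z=A^{-1}(x-c)$, a $j$-fibre $F$ is given by fixing $z_1,\dots,z_{j-1}$. Let $y_F$ be its point with $z_j=\dots=z_n=0$.

A *mixture* $w$ is a probability distribution on finitely many cuts. We write $G(w)=\mathbb E_wg$, $m(w)=\mathbb E_wm$ and $x(w)=\mathbb E_wp$. The subscript $\ge j$ selects the coordinates $j,\dots,n$ of a vector.

**Definition 2.** A *bundle* for a $j$-fibre $F$ is a polytope $W$ of mixtures of cuts with points in $F$ such that:

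(a) if $j\le n$, the set $\{G_{\ge j}(w):w\in W\}$ contains the ball of radius $\tau_j$ centred at $0$;

(b) $\mathbb E_w\langle g,p-y_F\rangle\le\frac{n+1-j}{2n}\,m(w)$ for all $w\in W$.

Its *size* is the number of cuts it uses.

A single cut at a lattice point is a bundle for that point. The next lemma is a form of nested bisection. Property (a) makes it possible to re-mix the retained cuts later, when their vectors have been measured more accurately.

**Lemma 2.** *Let $F$ be a $j$-fibre, $j\le n$. Suppose that each fibre $F_u=F\cap\{x_j=u\}$, $u\in h_j\mathbb Z$, has a bundle $W_u$ of size at most $M$. Suppose also that the vectors of all real cuts in these bundles are known within $\tau_j$. Then a bundle for $F$ of size at most $2^{n+1}M$ can be constructed without further calls.*

*Proof.* Let $\hat G(w)$ be the mean of the estimated vectors, so that $|\hat G(w)-G(w)|\le\tau_j$. Fix a vertex $\theta=(\theta_j,\dots,\theta_n)$ of the cube $[-2\tau_j,2\tau_j]^{n+1-j}$.

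If $j<n$, compare support functions. By (a), the convex set $\hat G_{\ge j+1}(W_u)$ contains the centred ball of radius $\tau_{j+1}-\tau_j\ge2\sqrt n\,\tau_j$. So we can choose $w_u\in W_u$ with $\hat G_{\ge j+1}(w_u)=\theta_{\ge j+1}$. If $j=n$, choose any $w_u\in W_u$.

We show that $\hat G_j(w_u)-\theta_j$ changes sign. Put $y_u=y_{F_u}$ and $v=Ae_j/A_{jj}$. Then $y_u=y_F+(u-(y_F)_j)v$. Moreover $v_i=0$ for $i<j$, $v_j=1$, and $|v_i|\le1$ for $i>j$.

For large $|u|$ the fibre $F_u$ misses $Q$, so its cuts are virtual. Then $\hat G(w_u)=G(w_u)$ and $|G(w_u)|\le T$. By (b) and Lemma 1,
$$\langle G(w_u),y_u-c\rangle\ge\tfrac12m(w_u)-3\lambda\ge\tfrac T2(|u-c_j|-D)-3\lambda.$$
Dividing by $|u|$ gives $\operatorname{sign}(u)\langle G(w_u),v\rangle\ge T/2-o(1)$. Therefore, for large $|u|$,
$$\operatorname{sign}(u)\,\hat G_j(w_u)\ge T/2-2n\tau_j-o(1)>2\tau_j.$$

It follows that there are neighbours $u$ and $u'=u+h_j$, and a mixture $w=w^\theta=(1-q)w_u+qw_{u'}$ with $q\in[0,1]$, such that $\hat G_{\ge j}(w)=\theta$. Let $W$ be the convex hull of the mixtures $w^\theta$ over all vertices $\theta$. Its size is as claimed. Its image under $\hat G_{\ge j}$ is the cube, so (a) follows by comparing support functions again.

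Condition (b) is linear in $w$, so it suffices to check it at $w=w^\theta$. By (b) for $W_u$ and $W_{u'}$,
$$\mathbb E_w\langle g,p-y_F\rangle\le\frac{n-j}{2n}m(w)+\langle G(w),y_u-y_F\rangle+q\langle G(w_{u'}),y_{u'}-y_u\rangle.$$
Since $\|y_{u'}-y_u\|=h_j/A_{jj}\le\kappa$, Lemma 1 bounds the last term by $\kappa m(w)$.

For the middle term, write $y_u-y_F=\zeta Ae_j$. Every point $p$ in the support of $w$ has $|z_j(p)-\zeta|\le\kappa$. Hence $|\zeta|\le\Lambda m(w)/\lambda$ by Lemma 1. Also $|G_{\ge j}(w)|\le3n\tau_j$ and $|Ae_j|\le2nd_j$. So the middle term is at most $6n^2\Lambda\kappa\,m(w)$. The two terms together are at most $m(w)/(2n)$. $\square$

All bundles obtained from single cuts by Lemma 2 have size at most $C$. Once the bundle for $\mathbb R^n$ has been built, the task can recover the shape of $K_t$.

**Lemma 3.** *Let $P$ be the convex hull of the lattice points $p$ with $\|p-c\|\le1/4$. Given bundles for all fibres, one can list at most $C$ polytopes, one of which is $P$. Moreover,*
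$$\{\|v\|\le1/4\}\subset P-P\subset\{\|v\|\le1/2\},\tag{4}$$
*and for any $p^0\in P$ the set $Q\cap(p^0+5n(P-P))$ is a localizer of level $t$.*

*Proof.* Let $p$ be one of these lattice points, let $F$ be its $j$-fibre, and take $w$ in the bundle for $F$. Then $\|y_F-c\|\le1/4$. By (b) and Lemma 1,
$$m(w)-3\lambda\le\tfrac12m(w)+\langle G(w),y_F-c\rangle\le\tfrac34m(w).$$
Thus $m(w)\le12\lambda$, and Lemma 1 gives $\|x(w)-c\|\le12\Lambda$. Both $p$ and $x(w)$ lie in $F$, so
$$|p_j-x_j(w)|\le13\Lambda A_{jj}\le Ch_j.$$
Given $p_1,\dots,p_{j-1}$, this leaves at most $C$ known candidates for $p_j$. So all the required points lie in a known set of size at most $C$. We list the convex hulls of its subsets.

Rounding the coordinates one after another shows that every point is within $\|\cdot\|$-distance $\sqrt n\,\kappa\le1/16$ of the lattice. Apply this to the sphere $\|x-c\|=3/16$ and compare support functions. We get $P\supset\{\|x-c\|\le1/8\}$, which implies (4). By (4), the set $p^0+5n(P-P)$ contains $\{\|x-c\|\le n\}$ and lies in $\{\|x-c\|\le3n\}$. $\square$

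A task keeps a *counter* $k$, meaning that it holds bundles for all $(k+1)$-fibres. It also stores the bundles built earlier. Initially $k=n$, with real cuts at lattice points in $Q$ and virtual cuts at the others. No calls have been made at this stage.

**Algorithm 1.** One step of a task with target $t$.

*Input:* a localizer $Z$ of level $s\ge t$ and an index $1\le i\le k$.

1. For every $(k+1)$-fibre that misses $Z$, replace its bundle by one built by Lemma 2 from virtual cuts only.
2. In one batch, estimate within $\tau_i$ the vectors of all real cuts in the bundles of the other $(k+1)$-fibres.
3. Apply Lemma 2 to all $j$-fibres for $j=k,k-1,\dots,i$. Set $k:=i-1$.

We estimate by the coordinatewise median of means [Nemirovski, Yudin, 1983]. It gives accuracy $\tau$ with probability $1-\beta'$ from $C(1+\sigma^2/\tau^2)\ln(2/\beta')$ calls. The *cost* of a step is the sum of $1+\sigma^2/\tau_i^2$ over the estimated vectors. Put
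$$\ell=\ln N,\qquad b_j(t)=\min\{\ell,\ 2(a_j(t)+t)\}.$$

**Lemma 4.** *The cost of a step is at most $CN$ if*
$$\sum_{j\le k}\big(a_j(t)-a_j(s)\big)\le b_i(t),\tag{5}$$
*or if (5) holds with $n$ added to its right side. If $\sigma=0$, then $b_i(t)$ can be replaced by $\ell$.*

*Proof.* Let $\Pi$ be the projection onto the first $k$ coordinates, and let $A'$ be the leading $k\times k$ block of $A$. The lattice translates of the cell $A'\operatorname{diag}(h_j/A_{jj})[0,1)^k$ are disjoint, because $A'$ is triangular. The cell has volume $h_1\cdots h_k$ and lies in $\Pi(J-c)\subset\Pi(Z-c)$. So the number of $(k+1)$-fibres that meet $Z$ is at most
$$\frac{2^k\operatorname{vol}_k(\Pi Z)}{h_1\cdots h_k}\le C\prod_{j\le k}\frac{r_j(K_s)}{r_j(K_t)}=Ce^U,$$
where $U$ is the left side of (5). Here we used that a $k$-dimensional projection of an ellipsoid has volume at most $C$ times the product of its $k$ largest semi-axes.

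By (2), $\sigma^2/\tau_i^2\le CNe^{-2(a_i(t)+t)}$. The cost is therefore at most $Ce^U\big(1+Ne^{-2(a_i(t)+t)}\big)$, and the second summand is absent if $\sigma=0$. $\square$

It remains to schedule the tasks. A *plan* starts at the current level $s=t_{\max}$. In each step, any number of tasks with targets $t\le s$ may lower their counters from $k$ to $i-1$, subject to (5). Once the counter of a task is zero, the current level may be changed to its target for the following steps.

**Lemma 5.** *There is a plan that reaches level $0$ in at most $(\gamma+35)n$ steps and uses at most that many tasks.*

*Proof.* For $t\ge\ell/2$ we have $b_1(t)=\ell$. By (3), a new task can then lower the level by $\ell/n$ in one step. So we reach level $\min\{t_{\max},\ell/2\}$ in at most $\gamma n+1$ steps.

Put $\alpha_j=\min\{a_j(0),\ell/2\}$, so that $\alpha_1\le\dots\le\alpha_n$. For $t\le s\le\ell/2$, inequality (3) gives
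$$a_j(t)-a_j(s)\le\min\{s,\alpha_j\},\qquad b_j(t)\ge2\max\{t,\alpha_j\}.\tag{6}$$

We maintain a state $(s,k)$, where $s$ is the current level and all tasks needed later in the plan have counter $k$. Initially $k=n$. Put $V=\sum_{j\le k}\min\{s,\alpha_j\}$. There are three cases.

*Case 1: $V\le2\alpha_k$.* By (6), all later tasks can lower their counters to $k-1$ in one step. This happens at most $n$ times. If $k=1$, the only later task is the one with target $0$, and the plan ends.

*Case 2: $2\alpha_k<V\le s$.* By (6), a task with target $V/2$ finishes in one step. Since $V/2>\alpha_k$, the value of $V$ does not change, and the new state falls under Case 3.

*Case 3: $V>\max\{2\alpha_k,s\}$.* We halve $s$. Define
$$\omega_j=\min\{1,\sqrt{s/\alpha_j}\},\qquad H=\frac1s\sum_{j\le k}\omega_j\min\{s,\alpha_j\}=\sum_{j\le k}\min\Big\{\frac{\alpha_j}s,\sqrt{\frac s{\alpha_j}}\Big\}.$$
Let $L\ge1$ be the least integer with $\alpha_k\le2^Ls$. We have $H\ge\omega_kV/s$. If $\alpha_k\le s$, then $H>1$ and $L=1$. Otherwise $H>2\sqrt{\alpha_k/s}$. In both cases $H>1$ and $L-1\le H$.

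Put $M=\lceil3H\rceil$. By continuity and (6), there are levels $s=t_0\ge t_1\ge\dots\ge t_M=s/2$ with
$$\sum_{j\le k}\omega_j\big(a_j(t_q)-a_j(t_{q-1})\big)\le s/3\qquad(1\le q\le M).$$
Set $t_q=s$ for $q<0$.

The task with target $t_q$ acts at the steps numbered $L+q-r$, for $r=L,\dots,1$. Before its step with index $r$, its remaining coordinates are those $j\le k$ with $\alpha_j\le2^rs$. For $r\ge2$ it eliminates those with $\alpha_j>2^{r-1}s$. For $r=1$ it eliminates all that remain. It is idle if there is nothing to eliminate. The current level becomes $t_q$ after step $L+q-1$.

At step $L+q-r$ the current level is $t_{q-r}$. Every remaining coordinate has $\omega_j\ge2^{-r/2}$. So the left side of (5) is at most
$$r\,2^{r/2}s/3\le2^{r-1}s.$$
By (6) the right side is at least $2^{r-1}s$, where for $r=1$ we use $t_q\ge s/2$. Hence all these steps are allowed.

Case 3 takes $L-1+M\le5H$ steps, or at most $6H$ together with a preceding Case 2. Between successive occurrences of Case 3, the value of $s$ falls by a factor of at least two. So a fixed index $j$ contributes at most
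$$2+\frac1{1-2^{-1/2}}<5.5$$
to the sum of all the values of $H$. Cases 2 and 3 therefore take at most $33n$ steps in total. In particular the process ends, after at most $\gamma n+1+34n$ steps. Each task finishes at a different step. $\square$

The last iteration produces an accuracy certificate in the sense of [Nemirovski et al., 2010]. For certificates with inexact oracles, see also [Gladin et al., 2025].

**Lemma 6.** *Let $P$ and $p^0$ be as in Lemma 3 for the target $t=0$. Let $S$ be a maximal $\frac1{10}$-separated subset of $Q\cap(p^0+25\Lambda(P-P))$ in the norm with unit ball $P-P$. Then $|S|\le C$, and some probability vector $w$ on $S$ satisfies*
$$\max_{y\in Q}\sum_{p\in S}w_p\langle g(p),p-y\rangle\le\varepsilon/3.$$

*Proof.* The bound on $|S|$ follows by comparing volumes. By the minimax theorem, it suffices to find for each $y\in Q$ a point $p\in S$ with $\langle g(p),y-p\rangle\ge-\varepsilon/3$.

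Put $q=\min\{9/10,\ 6\Lambda/\|y-c\|\}$ and $y'=c+q(y-c)\in Q$. By (4), there is $p\in S$ with $\|p-y'\|\le1/20\le(1-q)/2$. Let $m$ be the margin of the real cut at $p$. Since $\lambda=\varepsilon$, Lemma 1 gives
$$q\langle g(p),y-p\rangle=(1-q)(m-3\varepsilon)+\langle g(p),y'-p\rangle\ge(1-q)(m/2-3\varepsilon).$$
If $q=9/10$, the claim follows from $m\ge0$. Otherwise $\|y'-c\|=6\Lambda$. Lemma 1 then gives $m\ge6\varepsilon$, and the right side is nonnegative. $\square$

**Theorem 1.** *Assume (1) and (2), and let $\beta\in(0,1)$. There is a method with at most $(\gamma+36)n$ iterations and $\widetilde O(N)$ calls that returns $\hat x\in Q$ with*
$$\mathbb P\Big\{f(\hat x)-f_*>\frac{\delta+\varepsilon}\mu\Big\}\le\beta.$$
*If $\sigma=0$, then $\lceil\gamma n\rceil+1$ iterations suffice.*

*Proof.* Take the plan of Lemma 5 and replace every level $t$ by $\min\{\lceil t\rceil,t_{\max}\}$. By (3), the left side of (5) grows by at most $n$, and the right side does not decrease. So Lemma 4 still applies.

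For each task, the advice consists of:

- its target, which has at most $C\ell$ possible values;
- its timetable and its permutation, which have at most $C$ values;
- the numbers $d_j$, each of which has at most $C\ell$ values, because $(\varepsilon/B)r_j(Q)\le r_j(K_t)\le r_j(Q)$.

The method runs all values of the advice in parallel. When a task finishes, its run branches over the list in Lemma 3. There are at most $C\ell^C$ runs in total. A run is abandoned if one of its operations is impossible, or if a step would exceed the cost bound of Lemma 4.

In one more iteration, take the union $\mathcal S$ of the sets $S$ of Lemma 6 over all surviving runs. For each $p\in\mathcal S$, compute an estimate $\hat g(p)$ of $g(p)$ with accuracy $\varepsilon/(3D)$. Choose a probability vector $\hat w$ on $\mathcal S$ that minimizes
$$\max_{y\in Q}\sum_p\hat w_p\langle\hat g(p),p-y\rangle,$$
and return $\hat x=\sum_p\hat w_pp$. If no run survives, return any point of $Q$.

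The total cost, and hence the number of estimated vectors, is at most $CN\ell^C$. Take $\beta'=\beta/(CN\ell^C)$. Then the method makes $\widetilde O(N)$ calls, and all estimates are accurate with probability at least $1-\beta$.

On this event, Lemmas 2–5 show that the run with correct advice and correct branches survives and finds $P$ for $t=0$. Passing between $g$ and $\hat g$ changes the maximum above by at most $\varepsilon/3$. Lemma 6 therefore gives $\sum_p\hat w_p\langle g(p),p-x_*\rangle\le\varepsilon$. By (1) and convexity, $\mu(f(\hat x)-f_*)\le\delta+\varepsilon$.

If $\sigma=0$, Lemma 4 allows the level to fall by $\ell/n$ at every step. So $\lceil\gamma n\rceil$ steps reach level $0$. $\square$

## Lower bounds

The bounds in this section hold for arbitrary randomized methods. Both use $\mu=1$. The first shows that inexactness and noise together can force a method to find the coordinates of the minimizer one per iteration.

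**Theorem 2.** *Let $n\ge2$, $Q=[-1,1]^n$, $B=4$, $\sigma=1$ and $\delta=\varepsilon$, where $\varepsilon$ is sufficiently small in terms of $n$. Suppose that a method makes at most $n-1$ iterations and at most*
$$M=\frac{\varepsilon^{-2-5^{1-n}}}{128n^2}$$
*calls. Then, on some instance with Gaussian noise, its error exceeds $2\varepsilon$ with probability at least $1/2$.*

*Proof.* Put
$$S_i=\varepsilon^{-5^{1-i}},\qquad L_i=\varepsilon S_i,\qquad\eta_i=\frac{8nL_{i+1}^2}{\varepsilon L_i}\quad(i<n),\qquad\eta_n=\frac18.$$
Then $L_1=1$ and $S_i=S_{i+1}^5$. For small $\varepsilon$ we have $L_{i+1}\le L_i/2$ and $\eta_i\le1$.

Draw $z$ uniformly from $[-1/2,1/2]^n$. For $\pi\in[-1,1]^n$, define affine functions of $x$ by $V_{n+1}=0$ and
$$V_i(\pi,x)=L_i\Big(\pi_i(x_i-z_i)-\frac{\eta_i\pi_i^2}2\Big)+(1-|\pi_i|)\,V_{i+1}(\pi,x).$$
On $Q$ we have $|V_i|\le4L_i$. The function $f(x)=\max_\pi V_1(\pi,x)$ is convex, with $0\le f\le4$ and $f(z)=0$. Taking $\pi=\pm e_n$ gives
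$$f(x)\ge L_n\big(|x_n-z_n|-1/16\big).\tag{7}$$

Let $\pi_i^x$ be the projection of $(x_i-z_i)/\eta_i$ onto $[-1,1]$. The oracle returns the gradient of the affine function $V_1(\pi^x,\cdot)$, whose coordinates are
$$g_i(x)=L_i\pi_i^x\prod_{k<i}(1-|\pi_k^x|),$$
plus noise with law $\mathcal N(0,I/n)$.

We check that $g(x)$ is an $\varepsilon$-subgradient. Put $E_i=\max_\pi V_i(\pi,x)-V_i(\pi^x,x)$, so that $E_n=0$. The first summand of $V_i$ is $L_i\eta_i$-strongly concave in $\pi_i$ and is maximal at $\pi_i^x$. Hence
$$E_i\le E_{i+1}+\max_{u\ge0}\Big(4L_{i+1}u-\frac{L_i\eta_i}2u^2\Big)=E_{i+1}+\frac\varepsilon n.$$
So $V_1(\pi^x,\cdot)$ is an affine minorant of $f$ that is within $\varepsilon$ of $f$ at $x$, as required.

Now consider a reference experiment in which, at iteration $r$, the coordinates $g_{r+1},\dots,g_n$ of the mean are replaced by zero. In this experiment the queries of iteration $r$ are independent of $z_r$, and the output is independent of $z_n$. Thus $|\hat x_n-z_n|\ge1/8$ with probability at least $3/4$. By (7), the error is then at least $\varepsilon S_n/16$, which exceeds $2\varepsilon$ for small $\varepsilon$.

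At a query $x$ of iteration $r$, the two means differ only if $|x_r-z_r|<\eta_r$. In the reference experiment this has conditional probability at most $2\eta_r$, given the queries. The squared difference of the means is at most $2L_{r+1}^2$. By the chain rule, the Kullback–Leibler divergence between the joint laws of $z$ and the transcript satisfies
$$\mathrm{KL}(\text{reference}\,\|\,\text{true})\le2nM\max_{r<n}\eta_rL_{r+1}^2=\frac{16n^2M\varepsilon^2}{S_n}=\frac18.$$
By Pinsker's inequality the two laws are within total variation distance $1/4$. So the true failure probability, averaged over $z$, is at least $1/2$. $\square$

The second bound accounts for the term $\gamma n$. Its proof is a standard nested-packing argument, of the kind used in [Duchi et al., 2018], and is included for completeness.

**Theorem 3.** *Let $Q$ be the unit ball, $B=1$ and $\sigma=\delta=0$. On some instance, a method with $R$ iterations and at most $M\ge1$ calls has error at least $2^{-5R-4}(6M)^{-R/n}$ with probability at least $1/3$.*

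*Proof.* Put $h=(6M)^{-1/n}/16$ and $z_0=0$. For $k=1,\dots,R$, take a maximal set of points with mutual distances greater than $2h^k$ in the ball of radius $h^{k-1}/8$ about $z_{k-1}$. It has at least $6M$ points. Draw $z_k$ uniformly from it. Finally put $z_{R+1}=z_R\pm h^Re_1/8$, with a random sign. Define
$$f=\max_{1\le k\le R+1}f_k,\qquad f_k(x)=c_k+2^{-k}|x-z_k|,\qquad c_1=0,\quad c_{k+1}=c_k+2^{-k-2}h^k.$$

The balls $U_k=\{|x-z_k|\le h^k\}$ are nested, and $f_{k+1}<f_k$ outside $U_k$. So $f=\max\{f_1,\dots,f_k\}$ outside $U_k$. Also $|z_{R+1}-z_k|\le h^k/4$, which gives $f_*=c_{R+1}$ and $f(x)-f_*\ge2^{-R-1}|x-z_{R+1}|$.

Let the oracle return the subgradient of least norm. In a reference experiment, answer iteration $k$ using $\max\{f_1,\dots,f_k\}$. The output is then independent of the last sign. So its error is at least $2^{-R-4}h^R$ with probability at least $1/2$.

The two experiments agree unless, for some $k$, a query of iteration $k$ falls in $U_k$. In the reference experiment each query does so with probability at most $1/(6M)$. The union bound completes the proof. $\square$

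**Corollary 1.** *Let $R_*(n,\gamma)$ be the least number of iterations in which $\widetilde O(N)$ calls give error at most $\delta+\varepsilon$, with probability at least $3/4$, on all problems satisfying (1) and (2) with $\mu=1$. Then*
$$\max\{\gamma,1\}\,n\le R_*(n,\gamma)\le(\gamma+36)\,n.$$

*Proof.* The upper bound is Theorem 1. Theorem 2 with $N=16n/\varepsilon^2$ and $\varepsilon\to0$ gives $R_*\ge n$; for $n=1$ this is trivial. Theorem 3 with $\varepsilon=N^{-\gamma}$ and $N\to\infty$ gives $R_*\ge\gamma n$. $\square$

For $\gamma=1/2$, at least $n$ iterations are thus necessary with noise, while $\lceil n/2\rceil+1$ suffice without it at the same inexactness and the same order of calls. Whether $R_*(n,1/2)=n$ remains open.

## References

[Carmon et al., 2023] Carmon Y., Jambulapati A., Jin Y., Lee Y. T., Liu D., Sidford A., Tian K. ReSQueing parallel and private stochastic convex optimization. arXiv:2301.00457, 2023.

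[Duchi et al., 2018] Duchi J., Ruan F., Yun C. Minimax bounds on stochastic batched convex optimization. Conference on Learning Theory, PMLR 75, 2018, 3065–3162.

[Gladin, Zaynullina, 2020] Gladin E. L., Zaynullina K. E. Ellipsoid method for convex stochastic optimization in small dimension. arXiv:2011.04462, 2020. Also in Computer Research and Modeling 13, 2021, 1137–1147.

[Gladin et al., 2022] Gladin E. L., Gasnikov A. V., Ermakova E. S. Vaidya's method for convex stochastic optimization problems in small dimension. Mathematical Notes 112, 2022, 183–190.

[Gladin et al., 2025] Gladin E., Gasnikov A., Dvurechensky P. Accuracy certificates for convex minimization with inexact oracle. Journal of Optimization Theory and Applications 204, 2025, article 1.

[Jambulapati et al., 2024] Jambulapati A., Sidford A., Tian K. Closing the computational-query depth gap in parallel stochastic convex optimization. arXiv:2406.07373, 2024.

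[Marsden et al., 2025] Marsden A., O'Carroll L., Sidford A., Zhang C. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745, 2025.

[Nemirovski et al., 2010] Nemirovski A., Onn S., Rothblum U. G. Accuracy certificates for computational problems with convex structure. Mathematics of Operations Research 35, 2010, 52–78.

[Nemirovski, Yudin, 1983] Nemirovski A. S., Yudin D. B. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

[Obozov, Gasnikov, 2026] Obozov M., Gasnikov A. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.
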